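# Optimal Time Factors for Strongly Adaptive Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how often a meta algorithm must call a black-box online learner in order to make it strongly adaptive. With $k\le\log T$ calls per round, the black-box's $\sqrt{|I|}$ regret must grow by a factor of order $\sqrt{\log(T)/k}$ on some interval $I$, and a randomized meta algorithm attains this factor. Hence the $\log T$ time factor of the coin betting meta algorithm of Jun, Orabona, Wright and Willett is optimal. Its $m$-shift regret, in contrast, can be obtained in expectation with a constant time factor and without knowing $m$.

## 1 Introduction

A learner deployed for a long time should do well over every stretch of time, since the best decision may change along the way. *Strongly adaptive regret* (SA-Regret) [4] expresses this by measuring regret on every interval $I\subseteq[T]$. The weaker *$m$-shift regret* [7] compares the learner with decision sequences that change at most $m$ times.

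The usual route to both guarantees is a meta algorithm that combines restarted runs of a black-box learner [4, 5, 6, 8]. Suppose the black-box has regret $cn^\alpha$ after $n$ rounds. Then the meta algorithm CBCE of Jun et al. [8, Theorem 2] has regret

$$O\big(c|I|^\alpha+\sqrt{|I|\log T}\big) \tag{1}$$

on every interval $I$. It multiplies the running time by $\log T$, a quantity called the *time factor*. Jun et al. ask whether their SA-Regret, or their $m$-shift regret with $m$ unknown, can be had without this factor.

Lu and Hazan [9] reduce the time factor to $O(\epsilon^{-1}\log\log T)$, at the price of a factor $|I|^{\epsilon/2}$ in the regret. They also show a limit of the recursion in their analysis, which does not constrain other algorithms. For convex losses, Zhao et al. [18] need only one projection per round, but still update $\log T$ base learners. We know of no lower bound on the time factor of general meta algorithms.

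We show that, for meta algorithms, the two questions of Jun et al. have opposite answers.

For SA-Regret there is an exact trade-off. Suppose that the black-box regret may be multiplied by $\rho_j$ on intervals of length $2^j$. Then the time factor that is necessary and sufficient is of order

$$\sum_j \rho_j^{-1/(1-\alpha)}. \tag{2}$$

Section 3 gives the lower bound and its precise conditions. It allows the meta algorithm to randomize, to pause and copy runs, and to replay or average old losses. It holds even when the black-box is Hedge. In particular, (1) requires time factor $\Omega(\log T)$. Section 4 gives the matching algorithm, which remains strongly adaptive even with a constant time factor. See Table 1.

| Algorithm | SA-Regret order | Time factor |
|---|---|---|
| SAOL [4] | $(c+\log T)\sqrt{\lvert I\rvert}$ | $\log T$ |
| CBCE [8] | $(c+\sqrt{\log T})\sqrt{\lvert I\rvert}$ | $\log T$ |
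| EFLH [9] | $c\sqrt{\lvert I\rvert^{1+\epsilon}\log T}$ | $\epsilon^{-1}\log\log T$ |
| Algorithm 1 | $(c+\sqrt{\log T})\sqrt{\lvert I\rvert\log(T)/k}$ | $k$ |
| Lower bound | $c\sqrt{\lvert I\rvert\log(T)/k}$ | $k$ |

*Table 1: Meta algorithms with a black-box of regret $c\sqrt n$, for $1\le k\le\log T$.*

For $m$-shift regret there is no trade-off. Section 5 obtains CBCE's bound with a constant time factor, for every black-box with regret $c\sqrt n$. For learning with expert advice (LEA) with $N$ experts, this gives the running time $O(NT)$ that Jun et al. ask for. See Table 2.

| Algorithm | $m$-shift regret | Time | Needs $m$ |
|---|---|---|---|
| Fixed Share [7] | $\sqrt{mT\log(NT)}$ | $NT$ | yes |
| CBCE [8] | $\sqrt{mT\log(NT)}$ | $NT\log T$ | no |
| RESET [13] | $\sqrt{mT\log N}$ | $NT\log T$ | no |
| Algorithm 2 | $\sqrt{mT\log(NT)}$ | $NT$ | no |

*Table 2: LEA algorithms. The last row holds in expectation.*

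Unlike the earlier algorithms in these tables, ours are randomized even for convex losses, and we analyze them for loss sequences fixed in advance.

### 1.1 Preliminaries

Write $[a..b]=\{a,\dots,b\}$, $[T]=[1..T]$ and $[x]_+=\max\{x,0\}$. The horizon $T=2^K\ge2$ is known. The environment fixes losses $f_1,\dots,f_T:\mathcal D\to[0,1]$, which need not be convex. In round $t$ the learner picks $x_t\in\mathcal D$, possibly at random, and then $f_t$ is revealed. For a comparator set $\mathcal W\subseteq\mathcal D$, define

$$R_I:=\sum_{t\in I}f_t(x_t)-\min_{w\in\mathcal W}\sum_{t\in I}f_t(w).$$

The $m$-shift regret is $\sum_t f_t(x_t)-\min\sum_t f_t(w_t)$, where the minimum is over sequences in $\mathcal W$ with at most $m$ changes. We assume that these minima exist. Throughout, $L:=\ln(10T^3)$.

**Assumption 1.** *There are $c>0$ and $\alpha\in[1/2,1)$ such that the following holds for every fixed sequence of at most $T$ losses. With probability at least $1-e^{-L}$, for all $n$, the regret of the black-box $\mathcal B$ on the first $n$ losses is at most $cn^\alpha$.*

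A deterministic black-box with regret $cn^\alpha$ satisfies this assumption. We use the abbreviations

$$p:=\frac1{1-\alpha},\qquad \bar c:=3c+6L^{1-\alpha}.$$

## 2 Meta Algorithms with a Budget

A lower bound should cover more than the choice of restart times, so we give the meta algorithm considerable freedom.

**Calls and Evaluations.** Between rounds, a meta algorithm may perform two kinds of operations.

- A *call* starts a new run of $\mathcal B$, or feeds one loss to any previously created state of $\mathcal B$. The loss may be any convex combination of the losses revealed so far, provided $\mathcal B$ accepts it. The call creates a new state and returns that state's decision. Old states remain available, but no state can be read or edited.
- An *evaluation* returns $f_s(x)$ for a revealed loss $f_s$ and a decision $x\in\mathcal D$.

The meta algorithm has no other access to the losses. It has *time factor* $k$ if it performs at most $kT$ operations in expectation on every loss sequence. We call it *combining* if it evaluates and plays only convex combinations of decisions returned by $\mathcal B$. The meta algorithms in Table 1 are all combining.

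**Dyadic Intervals.** For each *level* $j\in[0..K]$, let $\mathcal J_j$ be the partition of $[T]$ into consecutive intervals of length $2^j$. Let $\mathcal J:=\bigcup_j\mathcal J_j$, so that $|\mathcal J|<2T$. These are the geometric covering intervals of [4], up to a shift in time.

**Lemma 1** ([4]; see [8, Lemma 1])**.** *Every interval $I\subseteq[T]$ is a disjoint union of members of $\mathcal J$, with at most two of each length.*

## 3 Hiding an Expert in an Interval

We prove the lower bound in two LEA settings, both with loss vectors in $[0,1]^N$. The first has a standard black-box and lets the meta algorithm evaluate and play any expert. The second has a deterministic black-box and linear losses, as covered by [8, Theorem 2].

**Setting A.** Let $N\ge64T^4$, $\mathcal D=\mathcal W=[N]$ and $c=2\sqrt{\ln N}$. The black-box is Hedge. Its $n$-th decision is an expert drawn with probability proportional to $\exp(-\eta_n\cdot\text{cumulative loss})$, where $\eta_n=\sqrt{\ln N}\,n^{-\alpha}$. Every call makes a fresh draw. The meta algorithm is arbitrary, with time factor at most $T$.

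**Setting B.** Let $N=2$, let $\mathcal D=\mathcal W$ be the simplex, and let $c\ge3$. The black-box plays the first expert until, after some number $n$ of losses, its regret exceeds $cn^\alpha/4$. From then on it plays the weight vector of a fresh copy of Hedge with $\eta_n=2\sqrt{\ln(2)/n}$. The meta algorithm is combining.

**Lemma 2.** *Both black-boxes satisfy Assumption 1.*

The proofs of this and all later statements are in the supplementary material.

**Theorem 1** (Number of calls)**.** *Consider Setting A or B. Let $S\subseteq[0..K]$, and for $j\in S$ let $\rho_j>0$ satisfy $\rho_jc2^{j\alpha}\le2^j/40$. Suppose that on every loss sequence a meta algorithm guarantees*

$$\mathbb E R_J\le\rho_j\,c|J|^\alpha\qquad\text{for all } j\in S,\ J\in\mathcal J_j.$$

*Then, when all losses equal $1/2$, its expected number of calls is at least*

$$\frac T{128}\sum_{j\in S}(20\rho_j)^{-p}.$$

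The condition on $\rho_j$ only excludes levels at which the guarantee is within a constant of the trivial bound $|J|$.

The proof hides an expert that is slightly better than the others on $J$ and much worse elsewhere. The black-box discloses this expert only in a state that has received about $|J|\rho_j^{-p}$ losses, most of them from $J$. So the meta algorithm must build such a state for a constant fraction of all intervals. The same calls can serve several intervals, but a charging argument shows that this saves only a constant factor.

**Corollary 1.** *Fix $\alpha$, let $T$ be sufficiently large, and consider Setting A or B with $c\le T^{(1-\alpha)/4}$. For every meta algorithm with time factor $k\in[1,K]$, there are a loss sequence and an interval $J$ with $|J|\ge\sqrt T$ such that*

$$\mathbb E R_J\ge\frac1{400}\Big(\frac{\log_2T}{k}\Big)^{1-\alpha}c|J|^\alpha .$$

For $c\ge\sqrt{\log T}$, the bound (1) is $O(c|I|^\alpha)$. Therefore every meta algorithm with CBCE's guarantee has time factor $\Omega(\log T)$.

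## 4 Coin Betting Meets Subsampling

To match Theorem 1, we keep a run $\mathcal B_J$ for each dyadic interval but show it only a random fraction of the losses. Between updates its decision stays fixed. Subsampling is standard in label efficient prediction [2] and prediction with limited advice [15], and Lu et al. [10] use sampled feedback in strongly adaptive bandit algorithms. Here it saves calls to an arbitrary black-box.

**Sampled Betting.** Each run has a bettor who stakes a fixed fraction of its wealth on the sampled rounds. The update is that of SAOL [4], with a different tuning. For $J\in\mathcal J_j$ write $q_J:=q_j$ for the sampling rate, and let $x_t^J$ be the current decision of $\mathcal B_J$.

> **Algorithm 1: Sampled Betting**
>
> **Input:** A black-box $\mathcal B$ and rates $q_0,\dots,q_K\in[0,1]$, not all zero. Levels with $q_j=0$ are omitted.
>
> For $t=1,\dots,T$:
>
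> 1. For each $J$ that begins at $t$, start $\mathcal B_J$. Set $W_J\leftarrow1$ and $\beta_J\leftarrow\frac12\min\{1,\sqrt{L/(q_J|J|)}\}$.
> 2. Draw $J\ni t$ with probability proportional to $q_J\beta_JW_J$, and play $x_t=x_t^J$.
> 3. Draw $U_t$ uniformly from $[0,1]$.
> 4. For each $J\ni t$ with $U_t\le q_J$, set $W_J\leftarrow W_J\big(1+\beta_J(f_t(x_t)-f_t(x_t^J))\big)$ and feed $f_t$ to $\mathcal B_J$.

The time factor is at most $3+2\sum_jq_j$.

**Lemma 3** (Regret on dyadic intervals)**.** *Under Assumption 1, with probability at least $1-8Te^{-L}$, Algorithm 1 satisfies*

$$R_J\le\bar c\,q_J^{\alpha-1}|J|^\alpha\qquad\text{for all }J\in\mathcal J\text{ with }q_J>0.$$

**Theorem 2** (SA-Regret of Sampled Betting)**.** *Let $\rho_0,\dots,\rho_K\ge1$, and run Algorithm 1 with $q_j=\max_{i\ge j}\rho_i^{-p}2^{-(i-j)/2}$. Its time factor is at most $3+7\sum_j\rho_j^{-p}$. Under Assumption 1, with probability at least $1-T^{-2}$,*

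$$R_I\le13\,\rho_{\lfloor\log_2|I|\rfloor}\,\bar c\,|I|^\alpha\qquad\text{for all intervals } I\subseteq[T].$$

If $c\ge L^{1-\alpha}$, as in Setting A, then $\bar c\le9c$. In this regime Theorems 1 and 2 establish (2) up to constant factors, over the levels where the guarantee is nontrivial and whenever the sum is at least one.

For example, take $\alpha=1/2$ and $c=\Theta(\sqrt{\log T})$.

- With a constant time factor, the best uniform multiplier of the regret is $\Theta(\sqrt{\log T})$.
- The multiplier $\sqrt{\log_2(2|I|)}$ costs time factor $\Theta(\log\log T)$.
- The multiplier $|I|^{\epsilon/2}$ of [9] costs only $O(1/\epsilon)$.

## 5 Coping with an Unknown Number of Shifts by Credit

In this section $\alpha=1/2$. Deriving an $m$-shift bound from SA-Regret, as in [8], loses the multiplier of Theorem 2. We avoid this loss by a direct construction. A single hidden interval contributes little to the $m$-shift regret, and many hidden intervals can be noticed by examining a few at random.

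The algorithm works in phases. In phase $h$, a *main learner* is tuned for $2^h$ shifts. On randomly chosen intervals we also run *probes*, which are copies of $\mathcal B$ that see every loss in their interval. What the probes gain over the main learner is recorded as *credit*. We double the guessed number of shifts once the credit can pay for the next phase.

Randomly scheduled runs at many scales appear in [1, 16]. We take the idea of doubling on credit from Zhang [17], who uses it for adversarial bandits with a polylogarithmic loss in the regret. Each probe is mixed with the main learner by the $(\mathcal A,\mathcal B)$-Prod rule of Sani et al. [14].

Let $b_h:=\bar c\sqrt{2^hT}$. The algorithm uses $c$ through this quantity.

> **Algorithm 2: Sampled Betting with Credit**
>
> For phases $h=0,1,\dots$, restart the clock that defines $\mathcal J$ and discard all runs. Set $\tau\leftarrow T/2^h$ and $G\leftarrow0$. Set $q_J\leftarrow(|J|/\tau)^{1/8}$ if $|J|\le\tau$, and $q_J\leftarrow0$ otherwise. Start Algorithm 1 with these rates as the main learner. In each round $t$:
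>
> 1. Get the main learner's decision $y_t$.
> 2. For each $J$ that begins at $t$, independently with probability $q_J$, start a probe on $J$. Set $V_J\leftarrow e^{-L}$ and $\gamma_J\leftarrow\frac12\min\{1,\sqrt{L/|J|}\}$.
> 3. For each running probe, let $z_t^J$ be its decision and let $\theta_{t,J}=V_J/(1+V_J)$. Play $z_t^J$ with probability $q_J\theta_{t,J}/13$. With the remaining probability play $y_t$.
> 4. Update the main learner as if $y_t$ had been played.
> 5. For each running probe, let $d_{t,J}=f_t(y_t)-f_t(z_t^J)$. Set $G\leftarrow G+q_J\theta_{t,J}d_{t,J}/13$ and $V_J\leftarrow V_J(1+\gamma_Jd_{t,J})$, and feed $f_t$ to the probe.
> 6. If $G\ge24b_h$, end the phase.

Step 3 is well defined because $\sum_{J\ni t}q_J\le(1-2^{-1/8})^{-1}<13$. The next lemma says that a probe costs almost nothing and collects almost all of its advantage.

**Lemma 4** (Gain of a probe)**.** *For every probe on $J$ and every prefix $J'$ of $J$,*

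$$\sum_{t\in J'}\theta_{t,J}d_{t,J}\ge\Big[\sum_{t\in J'}d_{t,J}-3\sqrt{|J|L}\Big]_+-\frac1{2T}.$$

**Theorem 3** ($m$-shift regret with a constant time factor)**.** *Under Assumption 1 with $\alpha=1/2$, Algorithm 2 has time factor $O(1)$. For every $m\in[0..T-1]$, its expected $m$-shift regret is*

$$O\Big(\big(c+\sqrt{\log T}\big)\sqrt{(m+1)T}\Big).$$

*Both hidden constants are absolute.*

For LEA, take the coin betting algorithm of [12] as the black-box. It has $c=O(\sqrt{\log(NT)})$, and each call or evaluation takes time $O(N)$. The only nontrivial bookkeeping is the draw in step 2 of Algorithm 1. The data structure of Matias et al. [11] supports such draws, and changes of single weights, in constant expected time. We obtain expected $m$-shift regret $O(\sqrt{(m+1)T\log(NT)})$ in expected time $O(NT)$.

**Discussion.** Corollary 1 and Theorem 3 concern the same black-boxes, the same environments and the same measure of cost. Together they show that SA-Regret is computationally harder than $m$-shift regret for meta algorithms. Keeping CBCE's bound costs time factor $\Theta(\log T)$ for the first and $O(1)$ for the second.

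Theorem 1 is an oracle lower bound. It does not apply to an algorithm that reads whole loss vectors or edits the state of its base learner.

## 6 Future Work

When $c$ is much smaller than $(\log T)^{1-\alpha}$, Theorem 2 also multiplies the cost of combining the runs by $\rho_j$. Theorem 1 does not show that this is necessary. We also do not know whether Theorem 3 extends to environments that react to the learner, or to unknown $c$. Finally, our constants are large, and we have not evaluated the algorithms empirically.

---

# Supplementary Material

## A Proof of Lemma 2

We use the following standard bound [3]. With losses in $[0,1]$ and nonincreasing rates, the weight vectors of Hedge have regret at most $\ln(N)/\eta_n+\frac18\sum_{l\le n}\eta_l$ after $n$ rounds.

In Setting A this is at most $\frac54\sqrt{\ln N}\,n^\alpha$, because $\sum_{l\le n}l^{-\alpha}\le2\sqrt n$. By Hoeffding's inequality and a union bound over $n\le T$, with probability at least $1-e^{-L}$, drawing the experts adds at most

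$$\sqrt{n\ln(10T^4)/2}\le\sqrt{n\ln(N)/2}$$

for every $n$. The total is at most $2\sqrt{\ln N}\,n^\alpha$.

In Setting B, the regret up to the switch is at most $cn^\alpha/4+1$, and the regret after it is at most $\sqrt{n\ln2}$. The sum is at most $cn^\alpha$ since $c\ge3$. ∎

## B Proof of Theorem 1

For $j\in S$ let $\epsilon_j:=5\rho_jc\,2^{j(\alpha-1)}$, so that $\epsilon_j\le1/8$.

In the *null sequence*, every expert has loss $1/2$ in every round. For $J\in\mathcal J_j$ and an expert $i^*$, the *planted sequence* changes only the loss of $i^*$. This loss is $1/2-\epsilon_j$ on $J$ and $1$ outside $J$.

The states created by the meta algorithm form a forest whose roots are the newly started runs. Each non-root state $v$ is created by its own call, which feeds a loss $\sum_s\mu_v(s)f_s$ for a distribution $\mu_v$ on rounds. Let $v$ have depth $n$, and let $v_1,\dots,v_n=v$ be the non-root states on its path. On the planted sequence, the lead of $i^*$ over every other expert in state $v$ is

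$$a_J(v):=\sum_{l=1}^n\Big(\epsilon_j\mu_{v_l}(J)-\tfrac12\big(1-\mu_{v_l}(J)\big)\Big).$$

This quantity depends only on the calls, so it is also defined in the run on the null sequence. We say that $v$ *exposes* $J$ if $a_J(v)>cn^\alpha/4$.

**Step 1: On the null sequence, each $J\in\mathcal J_j$ with $j\in S$ is exposed with probability at least $1/2$.**

Suppose that this fails for some $J$. We run the meta algorithm on the null and planted sequences with the same internal randomness. As long as all answers agree, the two runs perform the same operations.

In Setting B, take $i^*=2$. If the null run never exposes $J$, the black-box returns only the first expert in both runs. A combining algorithm then sees the same answers in both, and always plays the first expert.

In Setting A, draw $i^*$ uniformly. A call in the null run returns a uniform expert. In the planted run, a state $v$ of depth $n$ that does not expose $J$ has $\eta_{n+1}a_J(v)\le\frac12\ln N$. It therefore returns $i^*$ with probability at most

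$$\frac{\sqrt N}{N-1+\sqrt N}\le N^{-1/2},$$

and all other experts are equally likely. The two distributions are within total variation distance $N^{-1/2}$. We couple the two answers maximally at each such call.

An evaluation gives the same answer in both runs unless it is made at $i^*$. The null run has the same law for every value of $i^*$, so it is independent of $i^*$.

Let $C$ and $E$ be the numbers of calls and evaluations in the null run. The probability that some coupled call disagrees, or that the null run evaluates or plays $i^*$, is at most

$$\frac{\mathbb EC}{\sqrt N}+\frac{\mathbb EE+T}{N}\le\frac{T^2+T}{8T^2}\le\frac14 .$$

Thus, in both settings, the planted run never uses $i^*$ with probability at least $1/4$. In that event $R_J=\epsilon_j|J|$, and $R_J\ge0$ always. Hence, for some value of $i^*$,

$$\mathbb ER_J\ge\epsilon_j|J|/4=\tfrac54\rho_jc|J|^\alpha,$$

which contradicts the hypothesis.

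**Step 2: Exposing states are deep and concentrated on $J$.**

Let $v$ have depth $n$ and expose $J\in\mathcal J_j$. From $\epsilon_jn\ge a_J(v)>cn^\alpha/4$ we get $n>2^j(20\rho_j)^{-p}$. Let $n_j$ be the largest power of two that is at most $2^j(20\rho_j)^{-p}$. Then $n\ge n_j$.

From $a_J(v)>0$ we get $\sum_l(1-\mu_{v_l}(J))<2\epsilon_jn\le n/4$. At least $n/2$ indices satisfy $l>n/2$, so

$$\sum_{n/2<l\le n}\mu_{v_l}(J)\ge n/4. \tag{3}$$

**Step 3: Charging the calls.**

Form $S'\subseteq S$ by keeping, for each value taken by $n_j$, only the smallest level $j$ with that value. Summing a geometric series for each value gives

$$\sum_{j\in S'}n_j2^{-j}\ge\frac12\sum_{j\in S}n_j2^{-j}\ge\frac14\sum_{j\in S}(20\rho_j)^{-p}. \tag{4}$$

Fix an outcome of the null run. For each $j\in S'$ and each exposed $J\in\mathcal J_j$, choose one exposing state, with path $v_1,\dots,v_n$. Charge $(n_j/n)\,\mu_{v_l}(J)$ to $v_l$ for every $l>n/2$. By (3), the interval $J$ distributes a total charge of at least $n_j/4$.

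Now consider a state $u$ of depth $d\ge1$. A path of length $n$ charges $u$ only if $d\le n<2d$. So level $j$ charges $u$ only if $n_j<2d$. Its total charge to $u$ is then at most

$$\frac{n_j}d\sum_{J\in\mathcal J_j}\mu_u(J)=\frac{n_j}d .$$

The numbers $n_j$ with $j\in S'$ are distinct powers of two, so those below $2d$ sum to less than $4d$. Hence $u$ receives a total charge of less than $4$.

Let $M_j$ be the number of exposed intervals in $\mathcal J_j$, and let $C$ be the number of calls. We have shown that

$$4C\ge\frac14\sum_{j\in S'}n_jM_j .$$

Step 1 gives $\mathbb EM_j\ge T2^{-j}/2$. With (4), we conclude that

$$\mathbb EC\ge\frac T{32}\sum_{j\in S'}n_j2^{-j}\ge\frac T{128}\sum_{j\in S}(20\rho_j)^{-p}. \qquad ∎$$

## C Proof of Corollary 1

Suppose the conclusion fails. Take $S=\{j\in[0..K]:j\ge K/2\}$ and $\rho_j=\frac1{400}(K/k)^{1-\alpha}$. For $j\in S$ and large $T$,

$$\rho_jc\,2^{-j(1-\alpha)}\le\frac{\sqrt K}{400}\,T^{-(1-\alpha)/4}\le\frac1{40}.$$

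So Theorem 1 applies. Since $p\ge2$, it gives

$$k\ge\frac1{128}\cdot\frac K2\cdot20^p\cdot\frac kK\ge\frac{400}{256}\,k,$$

a contradiction. ∎

## D Proof of Lemma 3

Regard $W_J$ as equal to $1$ before $J$ begins and as constant after $J$ ends. Given everything before the draw in step 2 of round $t$, the expected change of $\sum_JW_J$ in that round is

$$\sum_{J\ni t}q_J\beta_JW_J\big(\mathbb E[f_t(x_t)]-f_t(x_t^J)\big)=0,$$

by the choice of probabilities in step 2. So the final total wealth has expectation less than $2T$. By Markov's inequality, except with probability $2Te^{-L}$, the final wealths satisfy

$$\ln W_J\le L\qquad\text{for all }J. \tag{5}$$

Fix $J$, and write $q=q_J$ and $n=q|J|$. If $n<L$, then $\bar cq^{\alpha-1}|J|^\alpha=\bar cn^{\alpha-1}|J|\ge|J|$, and there is nothing to prove. So assume $n\ge L$, which gives $\beta_J=\frac12\sqrt{L/n}$.

Let $\xi_t$ be the indicator of $U_t\le q$, and let $n':=\sum_{t\in J}\xi_t$. Suppose that $g_t\in[-1,1]$ is determined before $U_t$ is drawn. Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional expectation of $\exp(\lambda(q-\xi_t)g_t)$ is at most $e^{\lambda^2q}$ for $\lambda\in[0,1]$. Taking $\lambda=\sqrt{L/n}$, Markov's inequality shows that, except with probability $e^{-L}$,

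$$\sum_{t\in J}(q-\xi_t)g_t\le2\sqrt{nL}. \tag{6}$$

We apply (6) twice. The choice $g_t=-1$ gives $n'\le3n$. For the second application, let $w$ be a best comparator on $J$, which is not random, and take $g_t=f_t(x_t)-f_t(w)$.

By (5) and the inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\sum_{t\in J}\xi_t\big(f_t(x_t)-f_t(x_t^J)\big)\le\frac L{\beta_J}+\beta_Jn'\le\frac72\sqrt{nL}. \tag{7}$$

Given $U_1,\dots,U_T$, the losses fed to $\mathcal B_J$ form a fixed sequence. By Assumption 1, except with probability $e^{-L}$,

$$\sum_{t\in J}\xi_t\big(f_t(x_t^J)-f_t(w)\big)\le c(n')^\alpha. \tag{8}$$

Add (6), (7) and (8). Since $n'\le 3n$ and $\sqrt{nL}\le n^\alpha L^{1-\alpha}$, we obtain

$$qR_J\le3cn^\alpha+\tfrac{11}2\sqrt{nL}\le\bar cn^\alpha .$$

Dividing by $q$ gives the claim for $J$. Each of the fewer than $2T$ intervals contributes three failure events of probability $e^{-L}$. Together with (5), the failure probability is at most $8Te^{-L}$. ∎

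## E Proof of Theorem 2

We have $\sum_jq_j\le(1-2^{-1/2})^{-1}\sum_i\rho_i^{-p}\le\frac72\sum_i\rho_i^{-p}$, which gives the time factor.

The event of Lemma 3 has probability at least $1-T^{-2}$. Assume that it holds, and let $2^i\le|I|<2^{i+1}$. Partition $I$ by Lemma 1. A piece $J$ at level $j$ has $j\le i$ and $q_j\ge\rho_i^{-p}2^{-(i-j)/2}$. Since $\alpha\ge1/2$,

$$R_J\le\bar c\,\rho_i\,2^{(1-\alpha)(i-j)/2}\,2^{j\alpha}\le\bar c\,\rho_i\,2^{i\alpha}\,2^{-(i-j)/4}.$$

The regret on $I$ is at most the sum of the regrets on its pieces. There are at most two pieces per level, and $2/(1-2^{-1/4})<13$. ∎

## F Proof of Lemma 4

Drop the index $J$ from $V$, $\gamma$, $\theta$ and $d$. In round $t$, the quantity $1+V$ is multiplied by $1+\gamma\theta_td_t\le e^{\gamma\theta_td_t}$. Let $V'$ be the value of $V$ after $J'$. Using $\ln(1+x)\ge x-x^2$ again,

$$\gamma\sum_{t\in J'}\theta_td_t\ge\ln(1+V')-e^{-L}\ge\Big[-L+\gamma\sum_{t\in J'}d_t-\gamma^2|J|\Big]_+-e^{-L}.$$

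Divide by $\gamma$, and note that $e^{-L}/\gamma\le2\sqrt Te^{-L}\le1/(2T)$.

If $|J|\ge L$, then $L/\gamma+\gamma|J|=\frac52\sqrt{|J|L}$, and the claim follows. If $|J|<L$, the positive part in the statement is zero, and the claim follows as well. ∎

## G Proof of Theorem 3

**Time Factor.** The credit grows by at most one per round, and $24b_K>T$. So there are at most $K+1$ phases.

Consider a phase of length $n$. The main learner starts at most $2n+K+1$ runs. It performs at most $27$ further operations per round in conditional expectation.

An interval $J$ that begins in the phase costs at most $3q_J|J|$ probe operations in conditional expectation. At each level, such intervals have total length at most $n+\tau$. These costs therefore sum to at most $39(n+\tau)$.

Over all phases, $\sum n=T$ and $\sum\tau\le2T$. The expected number of operations is thus $O(T)$.

**Notation.** Fix a best $m$-shift sequence $w_1,\dots,w_T$. Let $h^*:=\lceil\log_2(m+1)\rceil\le K$ and $b^*:=b_{h^*}$.

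Let $Z_h$ be the sum of $f_t(y_t)-f_t(w_t)$ over phase $h$, and let $G_h$ be the final credit of that phase. Both are zero if the phase does not occur. The random choice in step 3 does not affect the state of the algorithm. Averaging over it shows that the expected $m$-shift regret equals

$$\mathbb E\sum_h(Z_h-G_h).$$

A phase has fewer than $2T$ probes. So Lemma 4 and the stopping rule give

$$-1\le G_h\le24b_h+1. \tag{9}$$

To analyze phase $h$, condition on the history before its first round $s$, and let $s'$ be its last round. For the analysis only, continue its main learner and probes for $T$ rounds regardless of step 6, with zero losses after round $T$.

Call the phase *good* if the main learner satisfies the conclusion of Lemma 3 and every probe satisfies the bound of Assumption 1. This fails with conditional probability at most $10Te^{-L}=T^{-2}$.

In a good phase, the main learner's regret on a dyadic interval $J$ with $|J|\le\tau$ is at most

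$$\bar c\sqrt\tau\,(|J|/\tau)^{7/16}. \tag{10}$$

Consider a family of dyadic intervals with at most two of each length, all of length at most $\lambda\tau$, where $\lambda\le1$. Since $2/(1-2^{-7/16})<8$, the bounds (10) for this family sum to at most

$$8\bar c\sqrt\tau\,\lambda^{7/16}. \tag{11}$$

In particular, by Lemma 1, the main learner's regret on any interval of length at most $\tau$ is at most $8\bar c\sqrt\tau$.

Cut $[s..T]$ after every $\tau$ rounds and at every change of the comparator. We call the resulting intervals *cells*. There are at most $m+2^h$ cells, and the comparator is constant on each.

**Late Phases.** Let $h\ge h^*$. There are fewer than $2^{h+1}$ cells, so a good phase has

$$Z_h\le2^{h+1}\cdot8\bar c\sqrt\tau=16b_h .$$

Every phase other than the last has $G_h\ge24b_h\ge16b_{h+1}$, which cancels the bound on $Z_{h+1}$. So if all late phases are good, (9) gives $\sum_{h\ge h^*}(Z_h-G_h)\le16b^*+1$.

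This sum is always at most $T$. The probability that some late phase is not good is at most $(K+1)T^{-2}\le1/T$. Hence

$$\mathbb E\sum_{h\ge h^*}(Z_h-G_h)\le16b^*+2. \tag{12}$$

**Early Phases.** Let $h<h^*$ and $\Delta:=h^*-h$, so that $b_h=2^{-\Delta/2}b^*$. There are fewer than $2^{h^*+1}$ cells.

Partition each cell into dyadic *pieces* by Lemma 1, using the clock of the phase. Given $s$, the pieces are not random. A piece is *begun* if its first round is at most $s'$, and *complete* if its last round is at most $s'$. At most one begun piece is incomplete.

For a piece $J$, define

$$r_J:=\sum_{t\in J}\big(f_t(y_t)-f_t(w_t)\big),\qquad X_J:=\Big[r_J-\bar c\sqrt{|J|}\Big]_+ .$$

Let $\zeta_J$ be the indicator that $J$ is probed.

Suppose that the phase is good. A complete piece with a probe has $\sum_{t\in J}d_{t,J}\ge r_J-c\sqrt{|J|}$. Since $\bar c\ge c+3\sqrt L$, applying Lemma 4 to all probes of the phase gives

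$$\frac1{13}\sum_{J\text{ complete}}\zeta_Jq_JX_J\le G_h+1\le24b_h+2 .$$

By (10), the incomplete piece has $X_J\le\bar c\sqrt\tau\le b_h$. As $b_h\ge1$, it follows that $\sum_{J\text{ begun}}\zeta_Jq_JX_J\le339b_h$. If the phase is not good, this sum is at most $T$.

The variable $X_J$ depends only on the main learner, which ignores the probes. Whether $J$ is begun depends only on the main learner and on probes that start before $J$. So $\zeta_J$ is independent of the pair, and

$$\mathbb E\sum_{J\text{ begun}}q_J^2X_J=\mathbb E\sum_{J\text{ begun}}\zeta_Jq_JX_J\le340b_h . \tag{13}$$

Call a piece *long* if $|J|\ge2^{-3\Delta/2}\tau$, and *short* otherwise. We split $Z_h$ into three parts.

1. A complete long piece has $r_J\le X_J+\bar c\sqrt{|J|}$ and $q_J^2\ge2^{-3\Delta/8}$. By (13), the expected sum of $X_J$ over these pieces is at most
$$340\,b_h2^{3\Delta/8}=340\,b^*2^{-\Delta/8}.$$

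2. In a good phase, (11) applied to each cell shows that the complete short pieces contribute at most
$$2^{h^*+1}\cdot8\bar c\sqrt\tau\,2^{-21\Delta/32}=16\,b^*2^{-5\Delta/32}\le16\,b^*2^{-\Delta/8}.$$

3. In a good phase, the part of the incomplete piece that lies in the phase contributes at most $8\bar c\sqrt\tau\le8b^*2^{-\Delta/8}$.

The event that the phase is not good adds at most $1/T$ in expectation. With (9), we obtain

$$\mathbb E[Z_h-G_h]\le364\,b^*2^{-\Delta/8}+2+\bar c\,\mathbb E\sum_{J\text{ complete}}\sqrt{|J|}. \tag{14}$$

It remains to sum the last term over the early phases. A cell $Q$ has at most two pieces of each length, and its complete pieces lie in $Q\cap[s..s']$. Since $2/(1-2^{-1/2})<7$, the square roots of their lengths sum to at most $7\sqrt{|Q\cap[s..s']|}$.

Over all early phases, the nonempty sets $Q\cap[s..s']$ are disjoint. Their number is at most $m+\sum_{h<h^*}2^h<2^{h^*+1}$. By the Cauchy–Schwarz inequality, the last terms of (14) sum to at most

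$$7\bar c\sqrt{2^{h^*+1}T}\le10b^* .$$

**Conclusion.** We have $\sum_{\Delta\ge1}2^{-\Delta/8}<12$ and $2h^*+2\le b^*$. Adding (12) and the bounds (14), the expected $m$-shift regret is at most

$$(364\cdot12+10+16+1)\,b^*\le4400\,\bar c\sqrt{2(m+1)T}.$$

Since $\bar c=3c+6\sqrt{\ln(10T^3)}$, this proves the theorem. ∎
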